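# A Short Proof of Polynomial Enumerability for Some Nonlinear Tree Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clark, Kanazawa, Kobele and Yoshinaka proved that at most $n^{k+1}$ compositions of $k$-copying one-variable tree patterns match a tree with $n$ nodes, and that they can be listed in polynomial time. Their results on distributional learning of nonlinear tree grammars rest on this theorem. We give a short proof with the same bound: every such composition can be recovered from $k+1$ nodes of the tree by a five-line recursive procedure. We also derive the consequences for parallel regular tree grammars and uniformly copying IO context-free tree grammars.

**Keywords:** Distributional learning, tree pattern, enumeration, parallel regular tree grammar, IO context-free tree grammar

## 1. Introduction

A distributional learner builds its hypotheses from the ways in which an example can be divided into a *substructure* and a *context* [1, 6, 8]. To run in polynomial time, it must be able to list the substructures and contexts of each example. This can be done for linear formalisms with suitably bounded parameters [5, 9], but copying creates an obstacle. In a perfect binary tree whose leaves are all labeled $a$, any nonempty set of leaves could consist of copies of one substructure, so there are exponentially many potential contexts.

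Several algorithms for nonlinear formalisms [3, 4, 7] deal with this by limiting the contexts or substructures that the learner considers. Clark, Kanazawa, Kobele and Yoshinaka [2] found two classes of tree grammars for which the learner can consider all of them. Their results depend on a theorem about the set $\mathbb P_k$ of compositions of one-variable tree patterns, each having at most $k$ occurrences of the variable. Although a member of $\mathbb P_k$ may contain the variable arbitrarily often, at most $n^{k+1}$ members match a given tree with $n$ nodes, and they can be enumerated in polynomial time [2, Theorem 3.2].

The only earlier proof known to us occupies the appendix of [2]. It uses six lemmas about *right-reduced* patterns, *standard* sequences of patterns and *productive* pairs of nodes. It first normalizes an entire factorization. It then shows that the boundaries between factors give productive pairs along two paths, and that two paths carry at most $\log_2 n$ such pairs. A factorization is specified by $k$ nodes and a subset of these pairs, which gives the bound $n^k\cdot 2^{\log_2 n}$.

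In this paper, we obtain the bound by counting $(k+1)$-tuples of nodes. We take two ideas from [2]: material that does no copying can be moved between adjacent factors, and $k$ paths can between them pass through every variable position of every factor. Our new step is to move that material toward the root, whereas [2] moves it toward the leaves, and to use one extra path. Whatever remains below the first factor then branches immediately. The extra path can therefore accompany one of the others through the first factor and leave it exactly at the boundary, so that the boundary is the longest common prefix of the two paths. No productive pairs or logarithmic estimate are needed, and one procedure gives both the bound and the enumeration.

Section 2 contains the whole proof. Section 3 derives the applications to learning. Neither section relies on a result of [2].

## 2. Enumerating One-Variable Tree Patterns

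### 2.1. Preliminaries

Let $\mathbb T_\Delta$ be the set of trees over a finite ranked alphabet $\Delta$, and let $|T|$ be the number of nodes of $T$. Nodes are strings of positive integers: the root is $\varepsilon$, and $ui$ is the $i$th child of $u$. The subtree at $u$ is $T/u$. The longest common prefix of $u$ and $v$ is $u\wedge v$.

A *one-variable tree pattern*, in this section simply a *pattern*, is a tree over $\Delta\cup\{x\}$ in which the variable $x$, of rank 0, occurs at least once. Its *holes* are the leaves labeled $x$. It is *$k$-copying* if it has at most $k$ holes. We write $P[S]$ for the result of putting $S$ into every hole of $P$, and say that $P$ *matches* $T\in\mathbb T_\Delta$ if $T=P[S]$ for some tree $S$.

The *composition* of patterns $Q$ and $P'$ is $Q[P']$. Its holes are the strings $uv$ such that $u$ is a hole of $Q$ and $v$ is a hole of $P'$. Fix $k\ge1$, and let $\mathbb P_k$ be the closure of the set of $k$-copying patterns under composition.

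Subtrees get strictly smaller along a path. Hence, for any trees $T$ and $T'$,

$$\text{a node of $T$ has at most one prefix $u$ with } T/u=T'. \tag{1}$$

In particular, if $T/u_1=\dots=T/u_k=T'$, then no $u_i$ is a proper prefix of another. Replacing the subtrees at these nodes by $x$ gives a $k$-copying pattern, which we denote by $T\{u_1,\dots,u_k\}$. It is the unique pattern $Q$ that has exactly these holes and satisfies $Q[T']=T$.

### 2.2. Recovering a Pattern from $k+1$ Nodes

**Definition 2.1.** A pattern is *split* if it is $x$ or has holes under two different children of its root.

Note that when $Q\neq x$, the composition $Q[P']$ is split if and only if $Q$ is.

**Lemma 2.2.** Every $P\in\mathbb P_k$ other than $x$ can be written as $Q[P']$, where $Q\ne x$ is $k$-copying and $P'\in\mathbb P_k$ is split.

**Proof:**
Among the factorizations $P=Q[P']$ with $Q\neq x$ $k$-copying and $P'\in\mathbb P_k$, take one with $|P'|$ least. Suppose that $P'$ is not split. Then $P'=Q'[P'']$, where $P''\in\mathbb P_k$ and $Q'\ne x$ is a $k$-copying pattern with all its holes under one child of the root. Cutting at that child gives $Q'=E[Q'']$, where $E\ne x$ is 1-copying and $Q''$ is $k$-copying. But then $Q[E]$ is $k$-copying, and $P=(Q[E])[Q''[P'']]$ contradicts minimality. □

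Algorithm 1 takes a tree and $k+1$ of its nodes, and either fails or returns a pattern. By (1), line 3 involves no choice. Note that line 5 reverses the order of the nodes.

---

**Algorithm 1** $\mathrm{Decode}(T;w_0,\dots,w_k)$.

1. **if** $w_0=\dots=w_k=\varepsilon$ **then return** $x$;
2. let $T':=T/(w_0\wedge w_1)$;
3. write each $w_i$ as $u_iv_i$ with $u_i\ne\varepsilon$ and $T/u_i=T'$, and **fail** if this is impossible;
4. let $Q:=T\{u_1,\dots,u_k\}$;
5. **return** $Q[\mathrm{Decode}(T';v_k,\dots,v_0)]$.

---

**Lemma 2.3.** If $P\in\mathbb P_k$ matches $T$, then $P=\mathrm{Decode}(T;w_0,\dots,w_k)$ for some holes $w_0,\dots,w_k$ of $P$, not necessarily distinct. If $P$ is split, they can be chosen so that $w_{k-1}\wedge w_k=\varepsilon$.

**Proof:**
We use induction on $|P|$. If $P=x$, take every $w_i=\varepsilon$.

Otherwise, write $P=Q[P']$ as in Lemma 2.2. Let $T=P[S]$ and $T'=P'[S]$, so that $T=Q[T']$. Since $P'$ is split and smaller than $P$, the induction hypothesis gives holes of $P'$, which we number backwards, such that

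$$P'=\mathrm{Decode}(T';v_k,\dots,v_0)\qquad\text{and}\qquad v_1\wedge v_0=\varepsilon .$$

List all the holes of $Q$ as $u_1,\dots,u_k$, with repetitions if necessary. None is $\varepsilon$, since $Q\ne x$. If $P$ is split, two of them begin with different integers, and we put these two last. Define

$$u_0=u_1,\qquad w_i=u_iv_i\quad(i=0,\dots,k).$$

These $w_i$ are holes of $P$, and $w_{k-1}\wedge w_k=\varepsilon$ if $P$ is split.

Now run the algorithm on $(T;w_0,\dots,w_k)$. Since $w_0\wedge w_1=u_1(v_0\wedge v_1)=u_1\neq\varepsilon$, it reaches line 2 and finds $T'$. By (1), line 3 finds our $u_i$ and $v_i$. So line 4 finds $Q$, and line 5 returns $Q[P']=P$. □

**Theorem 2.4.** ([2, Theorem 3.2]) A tree $T$ with $n$ nodes is matched by at most $n^{k+1}$ patterns in $\mathbb P_k$. For fixed $k$, these patterns can be enumerated in time polynomial in $n$.

**Proof:**
Run Algorithm 1 on each of the $n^{k+1}$ tuples of nodes of $T$, discarding failures and repeated outputs. In every call, $Q$ is $k$-copying and $Q[T']=T$, so by induction each output belongs to $\mathbb P_k$ and matches $T$. By Lemma 2.3, every such pattern is an output. Each recursive call is made on a proper subtree, so a run consists of at most $n$ calls, each doing polynomial work. □

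**Example 2.5.** Let $k=2$ and $T=f(f(a,a),f(a,a))$. On the nodes $(11,11,21)$, the algorithm finds $T'=a$ and returns $f(f(x,a),f(x,a))$. On $(12,11,21)$, the first two paths separate one step earlier. The algorithm finds $T'=f(a,a)$ and $Q=f(x,x)$, continues with the nodes $(1,1,2)$ of $T'$, and returns $f(f(x,x),f(x,x))$.

## 3. Consequences for Two Classes of Nonlinear Tree Grammars

We now pass from Theorem 2.4 to learnability [2, Theorems 3.5 and 3.17]. The grammar classes, the learners and the plan of this section come from [2].

### 3.1. The Grammar Classes

Fix $\Delta$ and positive integers $k,p,r$. An *$l$-variable pattern* is a tree over $\Delta\cup\{x_1,\dots,x_l\}$ in which every $x_j$ occurs; we identify $x_1$ with $x$. It is *$k$-copying* if no $x_j$ occurs more than $k$ times. Substitution $S[T_1,\dots,T_l]$ and matching are defined as before.

A grammar class is given by finitely many sets, called *sorts*, and a set $\mathbb F$ of *operations*. Each operation is a function on a product of $q$ sorts, where $0\le q\le r$.

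**Definition 3.1.**

(i) For *parallel regular tree grammars*, the only sort is $\mathbb T_\Delta$. The operations are the maps $(z_1,\dots,z_q)\mapsto Q[z_1,\dots,z_q]$, where $Q$ is a $k$-copying $q$-variable pattern.

(ii) For *uniformly copying IO context-free tree grammars*, there is a sort $R_b$ for each $b\in\{0,1\}^l$ with $0\le l\le p$. It consists of the $l$-variable patterns in which $x_j$ occurs just once whenever bit $j$ of $b$ is 0. Thus $R_{()}=\mathbb T_\Delta$. (We discard empty sorts.)

An operation on $R_{b_1}\times\dots\times R_{b_q}$ is given by a $k$-copying pattern $Q$ with at most $p$ variables over the alphabet $\Delta\cup\{y_1,\dots,y_q\}$. Each $y_i$ occurs exactly once in $Q$, and its rank is the length of $b_i$. To evaluate $Q$ at $(S_1,\dots,S_q)$, replace each $y_i(V_1,\dots,V_l)$ by $S_i[V_1,\dots,V_l]$, working upward. The pattern $Q$ must satisfy the following condition:

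> (U) If bit $h$ of $b_i$ is 1 and the $h$th argument of $y_i$ contains an occurrence of $x_j$, then it contains every occurrence of $x_j$.

A *grammar* $G$ has finitely many nonterminals $A$, each with a sort $\sigma(A)$. Some nonterminals of sort $\mathbb T_\Delta$ are *initial*. There are finitely many rules

$$A_0(f(z_1,\dots,z_q))\mathrel{:-}A_1(z_1),\dots,A_q(z_q), \tag{2}$$

each of which is *well-sorted*: $f\in\mathbb F$ is defined on $\sigma(A_1)\times\dots\times\sigma(A_q)$ and maps it into $\sigma(A_0)$. The sets $\mathcal S(G,A)$ are the least sets closed under the rules, and $\mathcal L(G)$ is their union over the initial nonterminals.

The set $\mathbb S$ of *substructures* is the least set closed under all operations, including the nullary ones. The set $\mathbb C$ of *contexts* is generated from the identity on $\mathbb T_\Delta$ by the following step. Suppose that $f\in\mathbb F$ maps a product of sorts $R_1\times\dots\times R_q$ into a sort on which $C\in\mathbb C$ is defined, and that $S_i\in\mathbb S\cap R_i$ for $i\ne j$. Then $\mathbb C$ contains

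$$z\mapsto C(f(S_1,\dots,S_{j-1},z,S_{j+1},\dots,S_q))\qquad(z\in R_j). \tag{3}$$

In class (ii), a variable is repeated in $f(S_1,\dots,S_q)$ exactly when it is repeated in $Q$ or lies in an argument of some $y_i$ that $S_i$ repeats. So well-sortedness can be checked in polynomial time, by evaluating $f$ on fixed representatives of the finitely many ways to repeat variables. It also follows that $f$ maps the product of the least sorts of its arguments into the least sort of its value. Any construction of a substructure or context can therefore be turned into a grammar, with a fresh nonterminal for each step. Thus $\mathbb S$ and $\mathbb C$ are the sets that [2] defines through derivations.

If $C(S)=T$ with $C\in\mathbb C$ and $S\in\mathbb S$, we say that $C$ and $S$ are *contained in* $T$. An operation is *contained in* $T$ if one of its values on substructures is. We write $\mathbb S|_T$, $\mathbb C|_T$ and $\mathbb F|_T$ for the resulting sets, and $\mathbb S|_D$, $\mathbb C|_D$ and $\mathbb F|_D$ for their unions over $T\in D$.

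### 3.2. Decomposition in Polynomial Time

A *section* of a pattern is a one-variable pattern obtained by substituting $x$ for one variable and trees for all the others.

**Lemma 3.2.** In class (ii), every section of a substructure belongs to $\mathbb P_k$.

**Proof:**
Let $S$ be the value of $Q$ at substructures $S_1,\dots,S_q$ for which the claim holds. Fix a variable $x_j$ and trees for the other variables. For a node $u$ of $Q$, let $P_u$ be the result of evaluating $Q/u$ and making the corresponding substitution. We must show $P_\varepsilon\in\mathbb P_k$.

Let $w$ be the longest common prefix of the $x_j$-leaves of $Q$. No argument of a $y_i$ in $Q/w$ contains all these leaves. By (U), any such argument that contains one of them is used exactly once by $S_i$. Hence $P_w$ has as many holes as $Q$ has $x_j$-leaves, and so is $k$-copying.

If $uh$ is a prefix of $w$, with $h$ an integer, then the other children of $u$ have no $x_j$ under them. So $P_u=E[P_{uh}]$, where $E$ is 1-copying if the label of $u$ is in $\Delta$, and is a section of $S_i$ if the label is $y_i$. Moving up from $w$ to the root gives $P_\varepsilon\in\mathbb P_k$. □

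**Lemma 3.3.** The contexts whose domain is a given sort of $l$-variable patterns are the maps

$$z\mapsto U[z[T_1,\dots,T_l]]\qquad(U\in\mathbb P_\kappa,\ T_1,\dots,T_l\in\mathbb T_\Delta).$$

Here $\kappa=1$ for class (ii) with $r=1$, and $\kappa=k$ otherwise.

**Proof:**
In class (i) we have $l=0$. Fixing all but one argument of an operation gives a $k$-copying one-variable pattern, and every such pattern is itself an operation. The claim follows.

In class (ii), the identity has the stated form. Suppose that $C$ has it, and consider (3) with $f$ given by $Q$. Write

$$Q[T_1,\dots,T_l]=V[y_j(V_1,\dots,V_{l'})],$$

where $V$ has a single hole. Let a bar denote evaluation at the $S_i$ with $i\ne j$. Then (3) is the map $z\mapsto U[\overline V[z[\overline{V_1},\dots,\overline{V_{l'}}]]]$. Having a single hole, $V$ satisfies (U), so it defines an operation once its symbols $y_i$ are renumbered. Hence $\overline V$ is a substructure, and $\overline V\in\mathbb P_k$ by Lemma 3.2. If $r=1$, then $\overline V=V\in\mathbb P_1$. In both cases $U[\overline V]\in\mathbb P_\kappa$.

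Conversely, if $r=1$, then $U[y_1(T_1,\dots,T_l)]$ defines a unary operation, which is the required map. If $r\ge2$, we apply (3) once for each $k$-copying factor of $U$, using the operation $y_1(y_2)$ with that factor as its first argument. We then apply (3) with $y_1(T_1,\dots,T_l)$. □

**Theorem 3.4.** In both classes, $\mathbb S|_T$, $\mathbb C|_T$ and $\mathbb F|_T$ can be enumerated in time polynomial in $n=|T|$. Whether $T\in\mathcal L(G)$ can be decided in time polynomial in the sizes of $T$ and $G$.

**Proof:**
By Lemma 3.3, a substructure is contained in $T$ exactly when it matches a subtree $T/u$, which is easy to test. An $l$-variable substructure matching $T/u$ is determined by $u$ and by $l$ sections that match $T/u$, since the holes of these sections locate its variables. Lemma 3.2 and Theorem 2.4 therefore give

$$\bigl|\mathbb S|_T\bigr|\le\sum_{l=0}^p n^{1+l(k+1)}. \tag{4}$$

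Suppose that $f$ is given by $Q$ and that $f(S_1,\dots,S_q)$ matches a subtree of $T$. Our substitutions erase nothing, so each $S_i$ also matches a subtree of $T$. Write $Q$ and $T$ as strings in term notation, and cut $Q$ at every $x_j$, every $y_i$, and every parenthesis or comma belonging to a $y_i$. The number of cuts is bounded in terms of $k,p,r$, and each piece between cuts survives as a substring of $T$. We can thus list in polynomial time a set of operations that includes every such $f$.

Starting from the empty set, repeatedly apply the listed operations to the substructures found so far, and keep the values that match a subtree of $T$. By induction on the construction of substructures, this produces exactly $\mathbb S|_T$. By (4) and the bound $r$ on arity, it takes polynomial time. The listed operations that take some tuple from $\mathbb S|_T$ into $\mathbb S|_T$ form $\mathbb F|_T$. The same iteration with the rules of $G$ computes every $\mathcal S(G,A)\cap\mathbb S|_T$, and so decides whether $T\in\mathcal L(G)$.

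Finally, if a context as in Lemma 3.3 is contained in $T$, then $U$ matches $T$ and each $T_i$ is a subtree of $T$. List these candidates by Theorem 2.4, and keep those that send some member of $\mathbb S|_T$ to $T$. □

### 3.3. Primal and Dual Learners

We treat the two learners of [2] together, using the closure operator familiar from Clark's syntactic concept lattice [1]; see also [6, 8].

Let $G_*$ be the target grammar and $L=\mathcal L(G_*)$. A learner receives an enumeration of $L$ and may ask whether a tree belongs to $L$. It *identifies* $G_*$ if, on every enumeration, its hypotheses are eventually one fixed grammar for $L$.

Relative to a sort $R$, for $K\subseteq\mathbb S\cap R$ and a set $J$ of contexts defined on $R$, put

$$
\begin{aligned}
K^\triangleright&=\{\,C\in\mathbb C\mid R\subseteq\mathrm{dom}(C),\ C(K)\subseteq L\,\},\\
J^\triangleleft&=\{\,S\in\mathbb S\cap R\mid C(S)\in L\text{ for all }C\in J\,\}.
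\end{aligned}
$$

Then $\mathrm{cl}(K)=K^{\triangleright\triangleleft}$ is a closure operator, and every $J^\triangleleft$ is closed. For $R=\mathbb T_\Delta$, the identity context shows that $K\subseteq L$ implies $\mathrm{cl}(K)\subseteq L$. If $f$ maps $R_1\times\dots\times R_q$ into $R_0$, then, with closures taken in the respective sorts,

$$f(\mathrm{cl}(K_1),\dots,\mathrm{cl}(K_q))\subseteq\mathrm{cl}(f(K_1,\dots,K_q)). \tag{5}$$

Indeed, since (3) is a context, an inclusion $C(f(K_1,\dots,K_q))\subseteq L$ is preserved when the $K_i$ are replaced by their closures one at a time.

**Definition 3.5.** Fix $m\ge1$. The grammar $G_*$ has the *$m$-finite kernel property* ($m$-FKP) if each nonterminal $A$ has a set $K_A$ with $1\le|K_A|\le m$ and $K_A^\triangleright=\mathcal S(G_*,A)^\triangleright$. It has the *$m$-finite context property* ($m$-FCP) if each $A$ has a set $J_A$ with $1\le|J_A|\le m$ and $J_A^\triangleleft=\mathcal S(G_*,A)$. Both conditions are read relative to $\sigma(A)$.

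For finite sets $B\subseteq D\subseteq L$, we define a hypothesis $H(B,D)$.

- The *primal* nonterminals are the pairs $A=(K,R)$ with $K\subseteq\mathbb S|_B\cap R$ and $1\le|K|\le m$. We put $[\![A]\!]=\mathrm{cl}(K)$.
- The *dual* nonterminals are the pairs $A=(J,R)$, where $J\subseteq\mathbb C|_B$ consists of contexts defined on $R$ and $1\le|J|\le m$. We put $[\![A]\!]=J^\triangleleft$.

In both cases $\sigma(A)=R$. The *candidates* are the well-sorted rules (2) with $f\in\mathbb F|_B$, and the declarations "$A$ is initial" with $\sigma(A)=\mathbb T_\Delta$. A rule is *valid* if $f([\![A_1]\!],\dots,[\![A_q]\!])\subseteq[\![A_0]\!]$. A declaration is *valid* if $[\![A]\!]\subseteq L$. The grammar $H(B,D)$ keeps the candidates that pass the following tests.

- *Primal.* A rule with $A_i=(K_i,R_i)$ passes if $C(f(K_1,\dots,K_q))\subseteq L$ for all $C\in K_0^\triangleright\cap\mathbb C|_D$. A declaration for $(K,R)$ passes if $K\subseteq L$.
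- *Dual.* A rule passes if $f(S_1,\dots,S_q)\in[\![A_0]\!]$ for all $S_i\in[\![A_i]\!]\cap\mathbb S|_D$. A declaration for $A$ passes if $[\![A]\!]\cap\mathbb S|_D\subseteq L$.

Each learner begins with $B=D=\varnothing$ and the empty grammar. On receiving a tree, it adds the tree to $D$. If its previous hypothesis does not generate all of $D$, it *resets* $B:=D$. It then outputs $H(B,D)$.

**Theorem 3.6.** In both classes, the primal learner identifies every grammar with the $m$-FKP, and the dual learner identifies every grammar with the $m$-FCP. Each update takes time polynomial in the total size of the data. For such targets, moreover:

(i) There is a set $D_0\subseteq L$, of cardinality linear in the size of $G_*$, such that after any reset with $D\supseteq D_0$, every hypothesis generates all of $L$.

(ii) For each $B$, there is a set $E_B\subseteq L$, of cardinality polynomial in the total size of $B$, such that $H(B,D)$ is the same grammar for all $D\supseteq B\cup E_B$ and generates a subset of $L$.

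**Proof:**
By Theorem 3.4, the test for a reset takes polynomial time, and there are polynomially many candidates. Each candidate can be tested with polynomially many evaluations and membership queries. This gives the update time. Note also that a valid candidate always passes its test.

(i) We may assume that $G_*$ has no useless nonterminals or rules. Then every operation used in $G_*$ is contained in a tree of $L$. So is every member of $K_A$, as we see by applying the context surrounding $A$ in a complete derivation. So is every member of $J_A$, as we see by applying it to an element of $\mathcal S(G_*,A)$. Let $D_0$ contain one such tree for each of these objects.

If $B\supseteq D_0$, each $A$ has a counterpart $\hat A=(K_A,\sigma(A))$, or $\hat A=(J_A,\sigma(A))$, with $[\![\hat A]\!]=\mathrm{cl}(\mathcal S(G_*,A))$. By (5), the counterparts of the rules of $G_*$ are valid. If $A$ is initial, then $\mathcal S(G_*,A)\subseteq L$, so the declaration for $\hat A$ is valid. Hence $H(B,D)$ generates all of $L$.

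(ii) Every invalid candidate fails its test once $D$ contains at most $r$ suitable trees. In the primal case, an invalid declaration always fails. For an invalid rule, (5) gives $f(K_1,\dots,K_q)\not\subseteq\mathrm{cl}(K_0)$. Some $C\in K_0^\triangleright$ witnesses this, and $C$ is contained in $C(S)\in L$ for any $S\in K_0$. In the dual case, invalidity is witnessed by at most $r$ substructures. Each witness $S$ lies in some $J^\triangleleft$ with $J\ne\varnothing$, and is contained in $C(S)\in L$ for any $C\in J$.

Let $E_B$ collect these trees. When $D\supseteq B\cup E_B$, the hypothesis consists of exactly the valid candidates. By induction on derivations, each nonterminal $A$ then derives only members of $[\![A]\!]$, so the hypothesis generates a subset of $L$.

By (i), at most one reset occurs once $D\supseteq D_0$. So $B$ is eventually constant, and by (ii) the hypotheses converge to a grammar for a subset of $L$. This grammar generates all of $L$, since a missing tree would eventually cause another reset. □

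Parts (i) and (ii) take the place of the data bounds that [2, Theorem 2.12(ii)] phrases in terms of locking sequences. In particular, once $D\supseteq D_0$, presenting one tree of $L$ that the current hypothesis misses ensures that no later hypothesis misses any. The formulation in [2] does not assume that such a tree exists; we claim only the form proved here.

## 4. Conclusion

The exponent $k+1$ in the theorem of Clark, Kanazawa, Kobele and Yoshinaka has a direct explanation: $k$ paths locate the holes of a factor, and one more marks where the factor ends. The same paths, taken in reverse order, then serve for the next factor. The argument depends on (1), which lets a boundary found on one path be transferred to all the others. Strings have no comparable structure, and compositions of 2-copying string patterns already admit no polynomial bound [2, Section 1]. It would be interesting to know which other nonlinear formalisms have contexts that can be recovered from a bounded number of positions.

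## References

[1] Clark, A.: Learning context free grammars with the syntactic concept lattice, *Grammatical Inference: Theoretical Results and Applications (ICGI 2010)*, Springer, 2010, 38–51.

[2] Clark, A., Kanazawa, M., Kobele, G. M., Yoshinaka, R.: *Distributional Learning of Some Nonlinear Tree Grammars*, NII Technical Report NII-2015-004E, 2015. Journal version: *Fundamenta Informaticae*, **146**, 2016, 339–377. Our numbering and comparisons refer to the report.

[3] Clark, A., Yoshinaka, R.: Distributional learning of parallel multiple context-free grammars, *Machine Learning*, **96**(1–2), 2014, 5–31.

[4] Kanazawa, M., Yoshinaka, R.: Distributional learning and context/substructure enumerability in nonlinear tree grammars, *Formal Grammar (FG 2015)*, Lecture Notes in Computer Science 9804, Springer, 94–111.

[5] Kasprzik, A., Yoshinaka, R.: Distributional learning of simple context-free tree grammars, *Algorithmic Learning Theory*, Lecture Notes in Computer Science, Springer, 2011.

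[6] Yoshinaka, R.: Towards dual approaches for learning context-free grammars based on syntactic concept lattices, *Developments in Language Theory*, Lecture Notes in Computer Science, Springer, 2011.

[7] Yoshinaka, R.: An attempt towards learning semantics: Distributional learning of IO context-free tree grammars, *Proceedings of the 11th International Workshop on Tree Adjoining Grammars and Related Formalisms (TAG+11)*, 2012, 90–98.

[8] Yoshinaka, R.: General perspective on distributionally learnable classes, *Proceedings of the 14th Meeting on the Mathematics of Language*, Association for Computational Linguistics, 2015, 87–98.

[9] Yoshinaka, R., Kanazawa, M.: Distributional learning of abstract categorial grammars, *Logical Aspects of Computational Linguistics*, Lecture Notes in Computer Science, Springer, 2011.
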